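\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,times,enumitem}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\E{\operatorname{E}}
\def\Id{\mathrm{Id}}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cI{\mathcal I}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{Exact Minimax Efficiency in Spatial Regression With an Unknown Error Field, and the Cost of Uneven Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surface measurements with multiplicative errors lead to nonlinear regression at random sites, with spatially dependent errors of unknown mean. Penalized modified least squares has the oracle property in this setting, but its variance is only that of least squares. We construct a penalized estimator that keeps the oracle property and whose asymptotic variance is never larger. For polynomially $\rho$-mixing errors that are stationary or periodic, we determine the local minimax risk, including the constant, and prove that the estimator attains it. No density or parametric form is assumed for the errors. The optimal risk need not be the familiar bound for a known error law. For surface models, ignorance of the error law costs nothing if the regression gradient has a constant conditional mean given the sampling density. For every other design, there is a stationary error field at which adaptive estimation is impossible.
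\end{abstract}

\section{Introduction}

The error of a range measurement, such as one made by light detection and ranging (LiDAR), often scales with the range. Taking logarithms gives the nonlinear regression
\begin{equation}\label{model}
y_i=g(x(s_i);\theta_0)+\varepsilon(s_i),\qquad i=1,\dots,n.
\end{equation}
The errors have an unknown mean, are spatially dependent and need not be Gaussian. The sites $s_i$ are irregular, and their density usually varies across the surface.

You et al.\ (2023) studied \eqref{model} under the stochastic design of Lahiri (2003). They penalized the modified least squares criterion of Lim et al.\ (2014), in which the residuals are centered at their average. Their main result, Theorem 4, is an oracle property: the zero coefficients are found, and the others are asymptotically normal with a sandwich covariance. They left open the use of spatial weights and M-estimation. We ask how small the variance can be made by any method.

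Earlier work does not settle this. Wang and Zhu (2009) treat penalized least squares, Lahiri and Zhu (2006) a given M-estimator, and You et al.\ (2022) given temporal weights. Chu et al.\ (2011) use the likelihood of a parametric Gaussian model. The theory of adaptation (Stein, 1956; Bickel, 1982) shows that, with independent errors, slopes can be estimated as well as if the error density were known. Feng et al.\ (2024) give a recent convex counterpart. The extensions to time series by Kreiss (1987) and to spatial autoregression by Robinson (2010) reduce the errors to independent innovations through a parametric filter. Here the whole law of the field is unknown.

We prove three results. Theorem \ref{oracle} gives the oracle property, a variance that does not exceed that of You et al.\ (2023), and a consistent variance estimate. Theorem \ref{minimax}, the main result, identifies the exact local minimax risk and shows that the same estimator attains it. Theorem \ref{balance} shows that the classical picture of adaptation breaks down under uneven sampling, and identifies the designs for which this happens. The reason is that dense and sparse samples respond to different features of the error field, so a stationary change in its law can imitate a trend.

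The proofs compare the spatial problem with a missing data problem and use several known ideas. Efficiency through a growing family of moment conditions goes back to Chamberlain (1987) and Newey (1988). The correction on complete cases in \eqref{Phi} is in the spirit of Robins et al.\ (1994). The penalty step is that of Zou and Li (2008), and the normal approximation follows Bolthausen (1982). The neighborhood form of minimaxity follows Koshevnik and Levit (1976). Laws built from blocks are also used to study efficiency for time series in the preprint arXiv:2612.30007.

Section \ref{methods} presents the estimator and the general theorems. Section \ref{surface} treats surface models, and Section \ref{discussion} discusses limitations. All proofs are in the Appendix.

\section{Materials and methods}\label{methods}

\subsection{Regression with an unknown error field}

Let $\theta_0\in\mathbb R^p$, with $p$ fixed, and suppose that exactly its first $p_1$ entries are nonzero. A subscript $1$ selects the first $p_1$ entries of a vector or columns of a matrix. We write $M_{11}$ for the upper left block of $M$ and $M_{11}^{-1}$ for the inverse of that block. Put
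$$r_i(\theta)=y_i-g(x(s_i);\theta),\qquad a(s;\theta)=\partial g(x(s);\theta)/\partial\theta,\qquad a(s)=a(s;\theta_0).$$
Modified least squares minimizes $S_n(\theta)=\sum_i(r_i-\bar r)^2$. It therefore sets the sample covariance of $a(s_i;\theta)$ and $r_i(\theta)$ to zero. We shall apply the same principle to functions of several neighboring residuals.

For the multiplicative model $g=\log(x^T\theta)$, the scale of $\theta$ is confounded with the error mean. We then fix one nonzero coefficient and let $\theta$ denote the rest.

\subsection{Asymptotic framework and sampling design}

The sites are $s_i=\eta_nU_i$, where the $U_i$ are independent with density $\phi$ on $R_0\subset(-1/2,1/2]^d$, and $n/\eta_n^d\to1$. They are independent of the errors. Spatial distances are in the maximum norm. Let $k=\lceil\log\log\log n\rceil$. For each \emph{level} $2\le j\le k$ we use the following partition.

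\begin{itemize}
\item The \emph{blocks} are the cubes $B=z_B+[0,2^j)^d$ with $z_B\in2^j\mathbb Z^d$. Unless stated otherwise, only blocks inside $\eta_nR_0$ are used. Two blocks are in the same \emph{class} $\cC$ if they differ by an element of $2^k\mathbb Z^d$.
\item The \emph{core} of $B$ is $z_B+[0,2^j-\lceil2^j/j\rceil)^d$. It is divided into \emph{cells} of side $2^{-j}$, labeled by a finite set $J=J_j$. Cell $c$ has lower corner $z_{B,c}$.
\item $A_B\subset J$ is the set of cells of $B$ that contain a site. For $c\in A_B$, the \emph{representative} $s_{B,c}$ is the site of smallest index in that cell.
\end{itemize}

A \emph{pixel} is a dyadic cube of side $\varrho_n=2^{-\lceil\sqrt{\log n}\rceil}$. The $\sigma$-field $\cG$ records the pixel of every site.

\subsection{The estimator}

Let $\tilde\theta$ be a pilot estimator, rounded to $n^{-1/2}\mathbb Z^p$. We use two kinds of estimating functions.

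The \emph{linear functions} are $n^{-1}\sum_i(b_i-\bar b)(r_i-\bar r)$. The instrument $b_i$ is either a coordinate of $a(s_i;\tilde\theta)$, or the indicator that $s_i$ represents a given cell in a block of given level and class with $A_B=J$.

For a \emph{group function}, choose a level, a class, sets $\emptyset\ne I\subset A\subset J$ and a cell $c\in J$. Choose also $h(y)=\cos(\omega^Ty)$ or $\sin(\omega^Ty)$, where $\omega\in\mathbb Q_k^I$ and $\mathbb Q_k=\{l/l':l,l'\in\mathbb Z,\ |l|\le k,\ 1\le l'\le k\}$. For each block of the class with $I\subset A_B$, the instrument $b_B$ is $1\{A_B=A\}$, either alone or multiplied by a chosen coordinate of $a(z_{B,c};\tilde\theta)$. The response is
$$h_B=w_{B,I}\,h(r_{B,I}),\qquad w_{B,I}=\prod_{c'\in I}\frac{\bar\phi(s_{B,c'})}{\phi(s_{B,c'}/\eta_n)}.$$
Here $r_{B,I}$ lists the residuals at the representatives of $I$, and $\bar\phi(s)$ is the average of $\phi(\cdot/\eta_n)$ over the pixel of $s$. Two of these blocks are in the same \emph{stratum} if the representatives of $I$ lie in the same pixels relative to the block corners. The group function is
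$$n^{-1}\sum_B(b_B-\bar b)(h_B-\bar h),$$
where the bars are averages over the stratum of $B$.

Stack all $K$ such functions, evaluated at $\tilde\theta$, into a vector $\hat M$. Let $-\hat D$ be its $K\times p$ Jacobian when only the residuals are differentiated. Attach each summand of $n\hat M$ to its site or block corner. Let $\hat F_Q$ be the sum of those attached to $Q$, where $Q$ runs over the lattice partition into cubes of side $\lceil n^{1/(4d)}\rceil$. Define
$$\hat\Omega=n^{-1}\sum_Q\hat F_Q\hat F_Q^T,\qquad \hat W=(\hat\Omega+K^{-2}\Id)^{-1},\qquad \hat H=\hat D^T\hat W\hat D.$$
The estimator $\hat\theta$ minimizes the convex function
\begin{equation}\label{crit}
\{\hat M-\hat D(\theta-\tilde\theta)\}^T\hat W\{\hat M-\hat D(\theta-\tilde\theta)\}+\|\hat H\|\sum_{l=1}^pq_{\lambda_n}(|\tilde\theta_l|)\,|\theta_l|.
\end{equation}
The function $q_\lambda$ is the SCAD derivative of Fan and Li (2001), equal to $\lambda$ on $[0,\lambda]$ and to zero on $[3.7\lambda,\infty)$. The variance estimate is $\hat V=\hat\Lambda\hat\Omega\hat\Lambda^T$, where $\hat\Lambda=\hat H_{11}^{-1}\hat D_1^T\hat W$.

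\subsection{Notation and assumptions}

A random field is specified by finite-dimensional laws that are measurable in the sites, so a nugget is allowed. Consider two sets at distance at least $t$, each a union of at most $N$ unit lattice cubes. The supremum over such pairs of the strong mixing coefficient of the errors is $\alpha(t;N)$. The supremum of their maximal correlation is $\rho(t;N)$.

\begin{assumption}\label{A1}(Regression function and design)
\begin{enumerate}[label=(\arabic*)]
\item $g$ is twice continuously differentiable on a compact set $\mathcal D\times\Theta$, and $\theta_0$ is interior to $\Theta$. The map $x:\mathbb R^d\to\mathcal D$ is known and measurable, and may depend on $n$.
\item The boundary of $R_0$ has measure zero, and $\phi$ is continuous and positive on $\bar R_0$.
\item The eigenvalues of $\Gamma_n=\Var a(s_1)$ are bounded away from zero.
\end{enumerate}
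\end{assumption}

\begin{assumption}\label{A2}(Errors)
The law of $\varepsilon$ is invariant under shifts in $2^k\mathbb Z^d$, and $\E\varepsilon(s)=\mu$ is constant. For some $\delta>0$, all $s$ and all $t,N\ge1$,
$$\E|\varepsilon(s)|^{2+\delta}\le C_0,\qquad \alpha(t;N)\le C_0t^{-\tau_1}N^{\tau_2},$$
where $\tau_1>d(2+\delta)/\delta$ and $0\le\tau_2<(\tau_1-d)/(2d)$.
\end{assumption}

\begin{assumption}\label{A3}(Pilot and penalty)
$\tilde\theta-\theta_0=O_p(n^{-1/2})$, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$.
\end{assumption}

Every stationary field has the invariance in Assumption \ref{A2}. We do not need the Grenander limits of You et al.\ (2023), or their bound on the largest eigenvalue of the error covariance. For $d\ge2$ our range for $\tau_2$ is twice theirs. For $d=1$ they state no restriction on $\tau_2$, and ours covers the usual case $\tau_2=0$.

\begin{remark}
Any consistent local minimizer of $S_n$ can serve as the pilot. The error covariances are dominated by an integrable function of the lag, by Lemma \ref{known}(a). Hence $\sum_ib(s_i)\{\varepsilon(s_i)-\mu\}$ has variance $O(n)$ for bounded $b$, and $\nabla S_n(\theta_0)=O_p(n^{1/2})$. The same bound and uniform continuity of the second derivatives give $n^{-1}\nabla^2S_n=2\Gamma_n+o_p(1)$ on shrinking balls around $\theta_0$. The root-$n$ rate follows.
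\end{remark}

\subsection{Asymptotic properties}

Let $\Xi_n=n^{-1}\Var\sum_i\{a(s_i)-\E a(s_1)\}\{\varepsilon(s_i)-\mu\}$. The matrices $\Gamma_n$ and $\Xi_n$ are the finite-sample versions of $\Sigma_g$ and $\Sigma_\theta$ in You et al.\ (2023).

\begin{theorem}\label{oracle}(Oracle property)
Under Assumptions \ref{A1}--\ref{A3}, there are $\cG$-measurable matrices $V_n$ such that:
\begin{enumerate}[label=(\roman*)]
\item with probability tending to one, $\hat\theta$ and $\theta_0$ have the same support;
\item $\hat V-V_n=o_p(1)$ and, for every $t\in\mathbb R^{p_1}$,
$$\E[\exp\{\mathrm i\,n^{1/2}t^T(\hat\theta_1-\theta_{01})\}\mid\cG]-\exp(-t^TV_nt/2)=o_p(1);$$
\item $V_n\preceq\Gamma_{n,11}^{-1}\Xi_{n,11}\Gamma_{n,11}^{-1}+o_p(1)$ and $V_n\preceq(\Gamma_n^{-1}\Xi_n\Gamma_n^{-1})_{11}+o_p(1)$.
\end{enumerate}
These conclusions also hold along sequences of error laws with fixed constants in Assumption \ref{A2}, and of true parameters that converge to $\theta_0$ and have its support. If $d\le2$ and $\phi$ is Lipschitz, they hold with the same $V_n$ when every $w_{B,I}$ is replaced by one, so $\phi$ need not be known.
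\end{theorem}

The first bound in (iii) is the covariance of modified least squares on the true support. The second is the covariance displayed in Theorem 4 of You et al.\ (2023).

We now define the optimal variance. Let $\lfloor s\rfloor_j$ be $s$ rounded down to $2^{-j}\mathbb Z^d$, and suppose that
\begin{equation}\label{equi}
\omega_j:=\limsup_n\E|a(s_1)-a(\lfloor s_1\rfloor_j)|^2\longrightarrow0\qquad(j\to\infty).
\end{equation}
This holds for uniformly continuous covariates and for continuous functions of $s/\eta_n$. Set $\kappa_j=(\omega_j+1/j)^{1/4}$.

Fix a stationary error law $P$ and a level $j$. Take independent uniform points $\zeta_c$ in the cells of one core and independent standard normal variables $Z_c$. Define
$$Y_c=\varepsilon(\zeta_c)+\kappa_jZ_c,\qquad c\in J.$$
The vector $Y$ has a smooth positive density $p_Y$. Its scores $\psi_c=-\partial_c\log p_Y(Y)=\E[Z_c\mid Y]/\kappa_j$ are square integrable. Let
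$$\mathcal K=\{f\in L^2(p_Y):\ \E f(Y)=0,\ \E f(Y)Y_c=0\ \text{for all }c\}.$$
Put $a_{B,c}=a(z_{B,c})$, $\pi_B=1-\exp\{-2^{-jd}\phi(z_B/\eta_n)\}$ and $\pi_B(A)=\pi_B^{|A|}(1-\pi_B)^{|J\setminus A|}$. The matrix $\cI_{n,j}$ is defined by
\begin{align}
v^T\cI_{n,j}v&=\min_{m\in\mathbb R,\ f_\cC\in\mathcal K}\ \frac1n\sum_B\sum_{A\subset J}\pi_B(A)\E\Psi_{B,A}^2,\label{info}\\
\Psi_{B,A}&=\E\Big[\sum_{c\in J}(a_{B,c}^Tv-m)\psi_c-f_\cC(Y)\ \Big|\ Y_A\Big]\qquad(B\in\cC).\nonumber
\end{align}
This is the efficient information for independent copies of $Y$ whose coordinates are missing at a rate that varies over the region.

To state optimality we need neighborhoods of $P$. Let $\mathcal P_n$ consist of the laws satisfying Assumption \ref{A2} with $\rho$ in place of $\alpha$. Since $\alpha\le\rho$, Theorem \ref{oracle} applies to them. For $P'\in\mathcal P_n$, let $P'_{z,l}$ be the law of $(t_i,\varepsilon(z+t_i))_{i\le l}$, where the $t_i$ are independent and uniform on $[0,l)^d$. With $d_{\rm Pr}$ the Prokhorov distance, put
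$$\Delta(P',P)=\sum_{l\ge1}2^{-l}\,2^{-kd}\sum_{z\in\{1,\dots,2^k\}^d}d_{\rm Pr}(P'_{z,l},P_{0,l}).$$
For nonzero $\nu\in\mathbb R^{p_1}$, the local maximum risk of estimators $T_n$ of $\nu^T\theta_1$ is
$$\mathcal R(T)=\lim_{\epsilon\downarrow0}\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{\theta,P'}\ \E_{\theta,P'}\min\{n(T_n-\nu^T\theta_1)^2,L^2\}.$$
The supremum is over $P'\in\mathcal P_n$ with $\Delta(P',P)\le\epsilon$, and over $\theta$ with the support of $\theta_0$ and $|\theta-\theta_0|\le Ln^{-1/2}$. A competing estimator may therefore use the true support.

\begin{theorem}\label{minimax}(Exact minimax efficiency)
Suppose that Assumption \ref{A1} and \eqref{equi} hold, and that Assumption \ref{A3} holds uniformly over the sets in the supremum. Let $P$ be stationary and satisfy the bounds defining $\mathcal P_n$ with a constant smaller than $C_0$. Then
$$\mathcal R(\nu^T\hat\theta_1)=\min_T\mathcal R(T)=\lim_{j\to\infty}\limsup_{n\to\infty}\ \nu^T(\cI_{n,j})_{11}^{-1}\nu.$$
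In particular, the limit in $j$ exists. The same holds along every subsequence of sample sizes.
\end{theorem}

The mixing requirement holds for every field with a finite range of dependence. It also holds for pointwise transformations of Gaussian fields that obey the strong mixing bound, because $\rho\le2\pi\alpha$ for Gaussian fields (see Doukhan, 1994). The errors themselves need not have a density.

\section{Results for surface models}\label{surface}

In surface estimation, $x(s)=X(s/\eta_n)$ for a continuous map $X$, such as a list of polynomials on $\bar R_0$. Let $a^*(u)$ consist of the first $p_1$ entries of $\partial g(X(u);\theta_0)/\partial\theta$. We call the design \emph{balanced} if
$$\E[a^*(U_1)\mid\phi(U_1)]\quad\text{is almost surely constant.}$$

\begin{theorem}\label{balance}(Adaptation and balance)
Consider a surface model satisfying Assumption \ref{A1}.
\begin{enumerate}[label=(\roman*)]
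\item If the design is balanced, then for every $P$ in Theorem \ref{minimax} the minimum risk is unchanged when estimators are told the law of $\varepsilon-\mu$.
\item If it is not balanced, there is a bounded stationary error field with finite range of dependence that has the following property. When its law is known up to location, the efficient Fisher information per site for $\theta_1$ converges to a positive definite matrix $\mathcal J$. Yet, for some $\nu$ and all large $C_0$,
$$\inf_T\mathcal R(T)>\nu^T\mathcal J^{-1}\nu.$$
This holds even if the supremum in $\mathcal R$ is restricted to stationary laws.
\end{enumerate}
\end{theorem}

Uniform designs are balanced. On the other hand, suppose that the active covariates depend on one coordinate only, as for the landslide profile of You et al.\ (2023), and that the sampling density is a strictly monotone function of that coordinate. Then $a^*$ is a nonconstant function of $\phi$, and part (ii) applies.

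\begin{remark}
The gain over modified least squares is unbounded. Take a surface model with independent, identically distributed errors of variance $\sigma^2$ and finite Fisher information $i_0$. Then $\E[\sum_c\psi_c\mid Y_A]=\sum_{c\in A}\psi_c$. If $m$ is the $\pi_B$-weighted mean of the $a_{B,c}^Tv$, the proof of part (i) shows that $f_\cC=0$ is asymptotically optimal in \eqref{info}. The optimal covariance is thus $i_0^{-1}\Gamma_{n,11}^{-1}$, compared with $\sigma^2\Gamma_{n,11}^{-1}$ for least squares. This recovers the classical ratio $\sigma^2i_0$, which can be arbitrarily large.
\end{remark}

\section{Summary and discussion}\label{discussion}

Centering functions of neighboring residuals within groups of the same shape extends modified least squares to an estimator with the smallest possible local maximum risk. Under uneven sampling, that risk is governed by the missing data projection \eqref{info}, and it can exceed the bound for a known error law.

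The results have three limitations. First, Theorem \ref{minimax} uses $\rho$-mixing, and its least favorable laws are periodic. We do not show that the same constant applies under strong mixing alone, or when only stationary alternatives are allowed. Theorems \ref{oracle} and \ref{balance}(ii) are not affected by this. Second, the estimator uses $\phi$ unless $\phi$ is constant, or $d\le2$ and $\phi$ is Lipschitz. Third, the family of estimating functions is chosen for the proofs, and we make no claim about finite-sample performance. A practical version would need a much smaller family.

\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item[Bickel, P. J. (1982).] On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item[Bolthausen, E. (1982).] On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10, 1047--1050.
\item[Boucheron, S., Lugosi, G. and Massart, P. (2013).] \emph{Concentration Inequalities}. Oxford University Press.
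\item[Bradley, R. C. (2005).] Basic properties of strong mixing conditions. \emph{Probab. Surv.} 2, 107--144.
\item[Chamberlain, G. (1987).] Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item[Chu, T., Zhu, J. and Wang, H. (2011).] Penalized maximum likelihood estimation and variable selection in geostatistics. \emph{Ann. Statist.} 39, 2607--2625.
\item[Doukhan, P. (1994).] \emph{Mixing: Properties and Examples}. Springer.
\item[Fan, J. and Li, R. (2001).] Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item[Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024).] Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item[Gill, R. D. and Levit, B. Y. (1995).] Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
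\item[Koshevnik, Y. A. and Levit, B. Y. (1976).] On a non-parametric analogue of the information matrix. \emph{Theory Probab. Appl.} 21, 738--753.
\item[Kreiss, J.-P. (1987).] On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\item[Lahiri, S. N. (2003).] Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. \emph{Sankhy\=a} 65, 356--388.
\item[Lahiri, S. N. and Zhu, J. (2006).] Resampling methods for spatial regression models under a class of stochastic designs. \emph{Ann. Statist.} 34, 1774--1813.
\item[Lim, C. Y., Meerschaert, M. M. and Scheffler, H.-P. (2014).] Parameter estimation for operator scaling random fields. \emph{J. Multivariate Anal.} 123, 172--183.
\item[Newey, W. K. (1988).] Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.
\item[Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994).] Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
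\item[Robinson, P. M. (2010).] Efficient estimation of the semiparametric spatial autoregressive model. \emph{J. Econometrics} 157, 6--17.
\item[Stein, C. (1956).] Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1, 187--195.
\item[Wang, H. and Zhu, J. (2009).] Variable selection in spatial regression via penalized least squares. \emph{Canad. J. Statist.} 37, 607--624.
\item[You, H., Yoon, K., Wu, W.-Y., Choi, J. and Lim, C. Y. (2022).] Regularized nonlinear regression with dependent errors and its application to a biomechanical model. arXiv:2210.13550.
\item[You, H., Wu, W.-Y., Lim, C. Y., Yoon, K. and Choi, J. (2023).] Spatial regression with multiplicative errors, and its application with Lidar measurements. arXiv:2309.00760.
\item[Zou, H. and Li, R. (2008).] One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
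\item[arXiv:2612.30007 (2026).] Semiparametric efficiency bounds for moment restriction models with time series observations.
\end{description}}

\appendix
\section{Proofs}

The positive constants $C$ and $c_0$ may change from line to line. We first collect four known results.

\begin{lemma}\label{known}
\begin{enumerate}[label=(\alph*)]
\item (Davydov; see Doukhan, 1994.) If $X$ and $X'$ have strong mixing coefficient $\alpha$, then $|\Cov(X,X')|\le8\alpha^{1-2/q}\|X\|_q\|X'\|_q$ for $2<q\le\infty$.
\item (Efron--Stein; see Boucheron et al., 2013.) If altering one of $n$ independent arguments changes a function by at most $C$, then its variance is at most $nC^2$.
\item (Cs\'aki--Fischer; see Bradley, 2005.) If the pairs $(X_i,X_i')$ are independent, the maximal correlation of $(X_i)_i$ and $(X_i')_i$ is the supremum of those of the pairs.
\item (Van Trees; see Gill and Levit, 1995.) If densities indexed by $t\in[-L,L]$ are continuously differentiable in $t$, with Fisher information at most $i_*$, then every estimator $T$ satisfies
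$$\sup_t\E_t\min\{(T-t)^2,4L^2\}\ge(i_*+10/L^2)^{-1}.$$
\end{enumerate}
\end{lemma}
The form in (d) follows by projecting $T$ onto $[-L,L]$ and using the squared cosine prior.

Given $\cG$, the sites are independent. Let $X$ and $X'$ depend on the sites and errors in two disjoint unions of unit lattice cubes. Their means given all sites are then independent given $\cG$, so
$$\Cov(X,X'\mid\cG)=\E[\Cov(X,X'\mid s_1,\dots,s_n)\mid\cG].$$
Thus the covariance inequalities for $\alpha$ and $\rho$ hold conditionally on $\cG$.

\begin{lemma}\label{clt}
Work conditionally on $\cG$, under Assumption \ref{A2}. For $z\in\mathbb Z^d$ with $|z|\le C\eta_n$, let $\xi_z$ be a centered vector of dimension $n^{o(1)}$ that depends only on the sites and errors within distance $2^k+1$ of $z$. Suppose that $\max_z\|\xi_z\|_{2+\delta}\le n^{o(1)}$. Put $F=\sum_z\xi_z$, $F_Q=\sum_{z\in Q}\xi_z$ and $\Omega=n^{-1}\Var F$. Then:
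\begin{enumerate}[label=(\alph*)]
\item $\E|\sum_{z\in N}\xi_z|^2\le n^{o(1)}|N|$ for every index set $N$;
\item $\E\exp(\mathrm i\,n^{-1/2}u^TF)-\exp(-u^T\Omega u/2)=O(n^{-c_0})$ if $|u|\le n^{o(1)}$;
\item $\E\|n^{-1}\sum_QF_QF_Q^T-\Omega\|=O(n^{-c_0})$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
By projection and polarization we may take $\xi_z$ scalar and $u=1$. Choose $q\in(2,2+\delta)$ with $\tau=\tau_1(1-2/q)>d$, and put $\chi(z)=(1+|z|)^{-\tau}$. Lemma \ref{known}(a) gives
$$|\Cov(\xi_z,\xi_{z'})|\le n^{o(1)}\|\xi_z\|_q\|\xi_{z'}\|_q\,\chi(z-z'),$$
which proves (a).

Fix a small $e>0$. The centered version of $\xi_z1\{|\xi_z|>n^e\}$ has polynomially small $L^q$ norm. By the same covariance bound, removing it changes the quantities in (b) and (c) by a negative power of $n$. We may therefore assume $|\xi_z|\le2n^e$.

The covariance of $\xi_{z_1}\xi_{z_2}$ and $\xi_{z_3}\xi_{z_4}$ is now at most $n^{Ce}\sum_{i\le2<i'}\chi(z_i-z_{i'})$ in absolute value. Hence, for any set $N$ of pairs at distance at most $l$,
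\begin{equation}\label{quad}
\Var\Big(n^{-1}\sum_{(z,z')\in N}\xi_z\xi_{z'}\Big)\le n^{Ce-1}l^{2d}.
\end{equation}
For (c), take $l=\lceil n^{1/(4d)}\rceil$. The variance is controlled by \eqref{quad}. The bias is at most $n^{Ce}\sum_z\chi(z)\min(1,|z|/l)$. Both are polynomially small when $e$ is small.

For (b), take $l^d=n^{1/2-e_0}$. The bound on $\tau_2$ lets us fix $e_0>0$ so that $n^{1/2+\tau_2}l^{-\tau_1}$ is a negative power of $n$. Let $X=n^{-1/2}F$ and $X_z=n^{-1/2}\sum_{|z'-z|\le l}\xi_{z'}$. For $0\le t\le1$, Taylor's formula gives
\begin{align*}
\E X\mathrm e^{\mathrm itX}={}&n^{-1/2}\sum_z\E\xi_z\mathrm e^{\mathrm it(X-X_z)}+\mathrm it\E\Big[\mathrm e^{\mathrm itX}n^{-1/2}\sum_z\xi_zX_z\Big]\\
&+O\Big(n^{-1/2}\sum_z\E|\xi_z|X_z^2\Big).
\end{align*}
By mixing, the first term is $O(n^{Ce+1/2+\tau_2}l^{-\tau_1})$. By (a), the last is $O(n^{Ce-e_0})$. By \eqref{quad}, $n^{-1/2}\sum_z\xi_zX_z$ is within $n^{Ce}(n^{-e_0}+l^{d-\tau})$ of $\Omega$ in $L^2$. For small $e$, the characteristic function of $X$ therefore satisfies $\varphi'(t)=-t\Omega\varphi(t)+O(n^{-c_0})$. Solving this equation on $[0,1]$ proves (b). \hfill$\square$

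\bigskip\noindent{\bf Proof of Theorem \ref{oracle}}

\smallskip\noindent\emph{Sizes.}
Since $|J|\le4^{kd}=(\log\log n)^{O(1)}$, we have $\log K=o(\sqrt{\log n})$. Thus $K=n^{o(1)}$ and $K^C\varrho_n\to0$ for every $C$. The total number of strata is at most $K\varrho_n^{-d4^{kd}}=n^{o(1)}$. The responses $h_B$ and their first two derivatives in $\theta$ are bounded by $K^C$. With probability tending to one, no unit lattice cube contains more than $\log n$ sites. We work on this event, which belongs to $\cG$.

\smallskip\noindent\emph{Centering.}
Write $M(\vartheta,\theta)$ for the estimating vector with instruments at $\vartheta$ and residuals at $\theta$, and first take $\vartheta=\theta=\theta_0$. The strata, the instruments $b_B$ and the indices of the representatives are $\cG$-measurable. The factor $w_{B,I}$ changes the conditional law of the representatives into the uniform law on their pixels. By periodicity, $\E[h_B\mid\cG]$ is therefore constant on each stratum. Each group function thus equals
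$$n^{-1}\sum_B(b_B-\bar b)(h_B-\E[h_B\mid\cG]).$$

Each linear function equals $n^{-1}\sum_i(b_i-\bar b)\{\varepsilon(s_i)-\mu\}$. For indicator instruments, $\bar b$ is $\cG$-measurable. For gradient instruments we replace $\bar b$ by $\E b_1$, at a cost of $O_p(n^{-1})$.

Collect these summands by unit cube into vectors $\xi_z$. They satisfy the conditions of Lemma \ref{clt}. Let $F=\sum_z\xi_z$ and $\Omega=n^{-1}\Var(F\mid\cG)$.

\smallskip\noindent\emph{Expansion.}
We use Le Cam's discretization argument. With probability arbitrarily close to one, $\tilde\theta$ lies in a set of boundedly many grid points. It can therefore be treated as a deterministic $\vartheta=\theta_0+O(n^{-1/2})$. The difference $M(\vartheta,\theta_0)-M(\theta_0,\theta_0)$ is $n^{-1/2}$ times a statistic of the preceding form with bounded instruments. Lemma \ref{clt}(a) and Taylor's formula in the residuals give
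\begin{equation}\label{expand}
\hat M+\hat D(\tilde\theta-\theta_0)=n^{-1}F+O_p(n^{-1+o(1)}).
\end{equation}

Let $D$ be the conditional mean, given $\cG$, of $\hat D$ computed at $\theta_0$. Lemma \ref{clt}(a) and Lipschitz continuity in $\theta$ give $\hat D-D=O_p(n^{-1/2+o(1)})$.

Let $\hat\xi_z$ collect the summands of $n\hat M$ in the unit cube at $z$. Then $\sum_z|\hat\xi_z-\xi_z|^2=O_p(n^{o(1)})$. Indeed, estimating $\theta_0$ and the overall means changes each summand by $O_p(n^{-1/2+o(1)})$, multiplied by $1+|\varepsilon(s_i)|$ in the linear case. Estimating the mean in a stratum of size $N$ contributes at most $CN(\bar h-\E[\bar h\mid\cG])^2$, whose conditional mean is $n^{o(1)}$ by Lemma \ref{clt}(a). By Cauchy--Schwarz, $n^{-1}\sum_Q|\hat F_Q-F_Q|^2=O_p(n^{-3/4+o(1)})$. Lemma \ref{clt}(c) now gives $\hat\Omega-\Omega=O_p(n^{-c_0})$.

\smallskip\noindent\emph{Proof of (iii).}
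Put $W=(\Omega+K^{-2}\Id)^{-1}$, $H=D^TWD$, $\Lambda=H_{11}^{-1}D_1^TW$ and $V_n=\Lambda\Omega\Lambda^T$.

The $p$ rows of $D$ that belong to the linear functions with gradient instruments equal $\Gamma_n+o_p(1)$. The corresponding block of $\Omega$ is $\E[n^{-1}\sum_{i,i'}u(s_i,s_{i'})\mid\cG]$ for a kernel with $\|u(s,s')\|\le C\chi(s-s')$. Since $\sup_s\E\chi(s-s_1)=O(1/n)$, the U-statistic variance formula shows that this block is $\Xi_n+o_p(1)$, with $\Xi_n=O(1)$.

These rows alone show that $H\succeq c_0\Id$ with probability tending to one. For any $\Lambda'$ with $\Lambda'D_1=\Id$, the Gauss--Markov inequality gives
\begin{equation}\label{GM}
V_n\preceq H_{11}^{-1}\preceq\Lambda'(\Omega+K^{-2}\Id)\Lambda'^T.
\end{equation}
Let $\Lambda'$ act only on the gradient rows, either by inverting their upper left block or as the first $p_1$ rows of their full inverse. These two choices prove (iii).

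\smallskip\noindent\emph{Proof of (i) and (ii).}
We have $\|\Lambda\|\le K^C$ and $\hat\Lambda-\Lambda=O_p(n^{-c_0})$, so $\hat V-V_n=o_p(1)$. Let $\theta^o$ minimize the quadratic part of \eqref{crit} over vectors supported on the first $p_1$ coordinates. By \eqref{expand},
$$n^{1/2}(\theta_1^o-\theta_{01})=n^{-1/2}\Lambda F+o_p(1).$$
Lemma \ref{clt}(b) proves (ii) for $\theta^o$. The same argument shows that the unrestricted minimizer $\theta^\sharp$ of the quadratic part is root-$n$ consistent.

With probability tending to one, the penalty weights are zero on the true support and $\|\hat H\|\lambda_n$ elsewhere. The gradient of the quadratic part at $\theta^o$ is $2\hat H(\theta^o-\theta^\sharp)$. It vanishes on the support and has norm $\|\hat H\|O_p(n^{-1/2})$. Hence $\theta^o$ satisfies the optimality conditions of the strictly convex function \eqref{crit}, and $P(\hat\theta=\theta^o)\to1$.

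\smallskip\noindent\emph{The last assertions.}
All bounds above depend only on the constants in the assumptions, which proves the statement about sequences. If $d\le2$ and $\phi$ is Lipschitz, then $|w_{B,I}-1|\le C|J|\varrho_nn^{-1/2}$. Omitting the weights changes $n^{1/2}\hat M$ by at most $K^C\varrho_n$, which is negligible after multiplication by $\hat\Lambda$. The bounds for $\hat D-D$ and $\sum_z|\hat\xi_z-\xi_z|^2$ are unchanged. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{minimax}}

\smallskip
Fix a large level $j$ and write $\kappa=\kappa_j$ and $\cI=\cI_{n,j}$. Limits are taken as $n\to\infty$. Let $n_\cC$ be the number of blocks in class $\cC$, and let $\bar\pi_\cC(A)$ be the class average of $\pi_B(A)$. Since $2^k/\eta_n\to0$, the $n_\cC$ are asymptotically equal and of size $n^{1-o(1)}$.

By continuity of $\phi$, we have $P(A_B=A)=\pi_B(A)\{1+o(1)\}$ uniformly in $B$. Given $A_B$, the representatives are independent, and their densities relative to the uniform laws on their cells are $1+o(1)$ uniformly.

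Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability law on a Euclidean space, by uniqueness of Fourier transforms. Those that lie in $\mathcal K$ are dense in $\mathcal K$, since $\mathcal K$ is closed and has finite codimension.

\smallskip\noindent\emph{Step 1: the minimizer in \eqref{info}.}
Take any $(m,f_\cC)$. Put $u_{B,c}=a_{B,c}^Tv-m$ and $\ell_{B,A}=\sum_{c\in A}u_{B,c}(Y_c-\mu)$. Since $\E\psi_c(Y_{c'}-\mu)=1\{c=c'\}$ and $f_\cC\in\mathcal K$,
$$\sum_A\pi_B(A)\E\Psi_{B,A}\ell_{B,A}=\pi_B\sum_cu_{B,c}^2.$$
Also $\Var Y_c+\pi_B\sum_{c'\ne c}|\Cov(Y_c,Y_{c'})|\le C$ uniformly in $j$, because $\pi_B\asymp2^{-jd}$ and $\chi$ is integrable. Therefore $\sum_A\pi_B(A)\E\ell_{B,A}^2\le C\pi_B\sum_cu_{B,c}^2$.

By Cauchy--Schwarz, the objective in \eqref{info} is at least $c_0n^{-1}\sum_B\pi_B\sum_cu_{B,c}^2$. This is at least
$$c_0\E\{a(s_1)^Tv-m\}^2-C\{\omega_j+1/j+o(1)\}(|v|^2+m^2).$$
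By Assumption \ref{A1}(3), the objective is coercive in $m$. The terms with $A=J$ make it coercive in the $f_\cC$. The minimizer thus exists, is unique and is linear in $v$. At the minimizer,
\begin{equation}\label{coerce}
v^T\cI v\ge c_0(|v|^2+m^2),
\end{equation}
with $c_0$ independent of large $j$.

For fixed $j$, $\cI$ is bounded, and so is $m$ when $v$ is bounded. The equation for $f_\cC$ involves the compression to $\mathcal K$ of the operator $\sum_A\bar\pi_\cC(A)\E[\,\cdot\mid Y_A]$. This operator is bounded below by $\bar\pi_\cC(J)\Id$, and $\bar\pi_\cC(J)$ is bounded away from zero. Hence $f_\cC$ is a continuous function of finitely many bounded numbers: $m$, the $\bar\pi_\cC(A)$, and the class averages of $\pi_B(A)a_{B,c}^Tv$. Consequently, the $f_\cC$ and $\Psi_{B,A}$ lie in a compact subset of $L^2(p_Y)$ that does not depend on $n$.

Let $\bar\Psi_{\cC,A}$ be the class average of $\pi_B(A)\Psi_{B,A}$. The normal equations for $f_\cC$ and $m$ say that, for some bounded numbers $\gamma_{\cC,c}$,
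\begin{equation}\label{normal}
\sum_A\bar\Psi_{\cC,A}=\sum_c\gamma_{\cC,c}(Y_c-\mu),\qquad \sum_\cC n_\cC\sum_c\gamma_{\cC,c}=0.
\end{equation}
Orthogonality also gives
\begin{equation}\label{value}
v^T\cI v=\frac1n\sum_{B,A}\pi_B(A)\E\Big[2\Psi_{B,A}\sum_ca_{B,c}^Tv\,\psi_c-\Psi_{B,A}^2\Big].
\end{equation}

\smallskip\noindent\emph{Step 2: representing the efficient score.}
Let $\Pi_I$ be the orthogonal projection in $L^2(Y_I)$ onto trigonometric polynomials with frequencies in $\mathbb Q_{k_0}^I$, for a fixed $k_0$. Note that $\Psi_{B,\emptyset}=0$. For $B\in\cC$, define
\begin{equation}\label{Phi}
\Phi_{B,A}=\Pi_A\Psi_{B,A}+\frac{1\{A=J\}}{\bar\pi_\cC(J)}\Big\{\sum_c\gamma_{\cC,c}(Y_c-\mu)-\sum_I\Pi_I\bar\Psi_{\cC,I}\Big\}.
\end{equation}
By \eqref{normal} and compactness, $\|\Phi_{B,A}-\Psi_{B,A}\|_2\to0$ as $k_0\to\infty$, uniformly in $n$, $B$ and $|v|\le1$. Choose $k_0$ so that replacing $\Psi$ by $\Phi$ changes \eqref{value} by at most $\kappa^2|v|^2$.

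Put $\Phi^\circ_{B,A}(y)=\E\Phi_{B,A}(y+\kappa Z)$. This multiplies each trigonometric term by a constant and leaves the linear term unchanged. Since $\kappa\partial_c\Phi^\circ(y)=\E Z_c\Phi(y+\kappa Z)$, Bessel's inequality gives
\begin{equation}\label{bessel}
\Phi^\circ(y)^2+\kappa^2|\nabla\Phi^\circ(y)|^2\le\E\Phi(y+\kappa Z)^2.
\end{equation}

Now let the data come from any sequence $(\theta_n,P_n)$ allowed in the supremum defining $\mathcal R$. Let $\varepsilon_B$ list the errors at the representatives in $B$, and consider
$$N_n=\sum_B\Phi^\circ_{B,A_B}(\varepsilon_B).$$
We show that $N_n$ is asymptotically a combination of our estimating functions.

Fix $I$ and a basis function $h$ in the range of $\Pi_I$. Let $e_B$ be its coefficient in $(\Pi_I\Psi_{B,I})^\circ$. This is an affine function of $(a_{B,c})_c$, with bounded coefficients that depend only on the class. By \eqref{Phi}, the pair $(I,h)$ enters $N_n$ with coefficient
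$$u_B=1\{A_B=I\}\,e_B-\frac{1\{A_B=J\}}{n_\cC\bar\pi_\cC(J)}\sum_{B'\in\cC}\pi_{B'}(I)e_{B'}.$$
Up to a uniform $o(1)$ caused by $\theta_n-\theta_0$, this is a bounded combination of our instruments. Its expectation under $\pi_B(\cdot)$, summed over the class, is zero.

The stratum averages of $u_B$ are uniformly $o_p(1)$. To see this, let $N=n^{o(1)}$ be the number of pixel patterns for $I$. The size of a stratum has mean at least a constant times $n_\cC/N=n^{1-o(1)}$. The sum of $u_B$ over it has mean $o(n_\cC/N)$. Both have variance $O(n)$ by Lemma \ref{known}(b), since moving one site affects at most two blocks. Chebyshev's inequality at level $n^{2/3}$ and a union bound over the strata prove the claim.

The linear part of $N_n$ gives the representative of cell $c$ in a fully occupied block the coefficient $\gamma_{\cC,c}/\bar\pi_\cC(J)$. This is a bounded combination of the indicator instruments. Its average over all sites is $o_p(1)$, by the second identity in \eqref{normal}. Finally, $w_{B,I}\to1$ uniformly at level $j$.

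Centering and weighting therefore change the coefficients only by a uniform $o_p(1)$. Since the covariances are summable, there is a deterministic $\beta\in\mathbb R^K$, linear in $v$ and with bounded entries for $|v|\le1$, such that
\begin{equation}\label{match}
\begin{aligned}
\beta^T\Omega\beta&=n^{-1}\Var(N_n\mid\cG)+o_p(1),\\
\beta^TDv&=n^{-1}\sum_B\E\Big[\sum_{c\in A_B}a(s_{B,c})^Tv\;\partial_c\Phi^\circ_{B,A_B}(\varepsilon_B)\ \Big|\ \cG\Big]+o_p(1).
\end{aligned}
\end{equation}
The remainders are quadratic forms in $v$, so they are uniform over $|v|\le1$.

\smallskip\noindent\emph{Step 3: the upper bound.}
Take $|v|=1$. The cores of two blocks whose corners differ by $2^jz$ are at distance at least $|z|2^j/j$. Thus
$$\Var(N_n\mid\cG)\le(1+\rho_j)\sum_B\E[\Phi^\circ_{B,A_B}(\varepsilon_B)^2\mid\cG],$$
where $\rho_j=C_0\sum_{z\ne0}(|z|2^j/j)^{-\tau_1}2^{jd\tau_2}$ tends to zero as $j\to\infty$. Let $t=(1+\rho_j)^{-1}$. Completing the square in the definition of $H$ gives
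$$v^THv\ge2t\beta^TDv-t^2\beta^T\Omega\beta-t^2K^{-2}|\beta|^2.$$
The last term is $O(1/K)$.

In \eqref{match}, replace $a(s_{B,c})$ by $a_{B,c}$. Twice the change in block $B$ is at most
$$\kappa^2|\nabla\Phi^\circ_{B,A_B}|^2+\kappa^{-2}\sum_{c\in A_B}|a(s_{B,c})-a_{B,c}|^2.$$
The second terms contribute at most $\kappa^{-2}\omega_j+o_p(1)\le\kappa^2+o_p(1)$ in total. By \eqref{bessel},
$$v^THv\ge\frac tn\sum_B\E[G_{B,A_B}(\varepsilon_B)\mid\cG]-\kappa^2-o_p(1),$$
where
$$G_{B,A}(y)=\E\Big[\Big(2\sum_{c\in A}a_{B,c}^Tv\,\partial_c\Phi_{B,A}-\Phi_{B,A}^2\Big)(y+\kappa Z)\Big].$$

The conditional means in this sum are bounded. By Lemma \ref{known}(b), we may replace the sum by its expectation. The $G_{B,A}$ form a bounded subset of a fixed finite-dimensional space of continuous functions with at most quadratic growth. They are uniformly integrable by the moment bound.

For large $l$, the law of the errors at uniform points in the cells of $B$ is obtained from $(P_n)_{z_B,l}$ by conditioning on a fixed continuity set of positive probability. Hence, if $\epsilon$ is small enough in terms of $j$ and $k_0$, replacing $P_n$ by $P$ changes the normalized expectation by at most $\kappa^2+o(1)$. Under $P$, integration by parts identifies it, up to $o(1)$, with \eqref{value} for $\Phi$.

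It follows that $H\succeq t\cI-4\kappa^2\Id$ with probability tending to one. By \eqref{coerce} and \eqref{GM},
$$V_n\preceq(1+C\rho_j+C\kappa_j^2)\,\cI_{11}^{-1}$$
on this event, with $C$ independent of $j$. The loss is bounded and continuous, so Theorem \ref{oracle}(ii) bounds the risk along the arbitrary sequence $(\theta_n,P_n)$. The choice of $\epsilon$ did not depend on $L$. Therefore
\begin{equation}\label{upper}
\mathcal R(\nu^T\hat\theta_1)\le\liminf_{j\to\infty}\limsup_{n\to\infty}\nu^T(\cI_{n,j})_{11}^{-1}\nu.
\end{equation}

\smallskip\noindent\emph{Step 4: least favorable fields.}
Let $v_1=\cI_{11}^{-1}\nu/(\nu^T\cI_{11}^{-1}\nu)$, and set the other entries of $v$ to zero. Then $v$ is bounded for fixed $j$, $\nu^Tv_1=1$ and $v^T\cI v=1/(\nu^T\cI_{11}^{-1}\nu)$.

Take the minimizer $(m,f_\cC)$ in \eqref{info}. By compactness, we may replace the $f_\cC$ by elements of a bounded set in a fixed finite-dimensional space of trigonometric polynomials in $\mathcal K$. We can do this while increasing the objective by a factor of at most $1+\kappa^2$.

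Fix $L'$. For $|t|\le L'$, put $u=tn^{-1/2}$ and $\theta_t=\theta_0+uv$. For every block of the infinite grid, draw $Y_B$ independently with density $(1-uf_\cC)p_Y$, where $\cC$ is its class. Let $Z(s)$ be independent standard normal variables. Define $P_t$ as the law of
$$\varepsilon(s)=\begin{cases}Y_{B,c}-um+\kappa Z(s),&s\text{ in cell }c\text{ of }B,\\ \mu-um+\kappa Z(s),&s\text{ outside all cores}.\end{cases}$$

We check that $P_t\in\mathcal P_n$ when $j$ is large and $n$ is large in terms of $j$. The law has period $2^k$. Its mean is constant because $f_\cC\in\mathcal K$. Its $L^{2+\delta}$ norm exceeds that under $P$ by at most $C\kappa+o(1)$.

By Lemma \ref{known}(c), maximal correlations need only be checked within one block. At $u=0$ they are no larger than under $P$, because each cell lies in a unit lattice cube. Multiplying a joint density by $1+O(u)$ changes a maximal correlation by $O(u)$. Only distances up to $2^j$ matter, so the slack in $C_0$ absorbs this change.

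Next, $\limsup_n\sup_t\Delta(P_t,P)\to0$ as $j\to\infty$. Indeed, fix $l$. The proportion of cubes $z+[0,l)^d$ that lie inside a core tends to one. With probability tending to one, $l$ uniform points in such a cube fall in distinct cells. Matching each point with the $\zeta_c$ of its cell moves it by at most $2^{-j}$ and changes its error by $O_p(\kappa)$. The tilt and the shift have an effect that vanishes with $n$. Thus, for any $\epsilon>0$ and all large $j$, the pairs $(\theta_t,P_t)$ are eventually allowed in $\mathcal R$ when $L$ is large.

\smallskip\noindent\emph{Step 5: the lower bound.}
We bound the Fisher information for $t$ by giving the observer more data. In addition to the sites, reveal:
\begin{enumerate}[label=(\alph*)]
\item $Y_{B,c}+u(a_{B,c}^Tv-m)$, for blocks inside $\eta_nR_0$ and $c\in A_B$;
\item $Y_B$, for the other blocks that meet $\eta_nR_0$;
\item each $y_i$ minus the quantity revealed for its cell, or minus $\mu$ if $s_i$ is outside the cores.
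\end{enumerate}
These determine the original data. Given the sites, the three parts are independent, and so are the different blocks.

For a complete block in (a), the score is
$$n^{-1/2}\Big\{\sum_c(a_{B,c}^Tv-m)\psi_c-f_\cC+O(n^{-1/2})\Big\}.$$
The observed score is its conditional mean given the observed coordinates. The information in (a) is therefore the objective in \eqref{info}, up to $o(1)$ uniformly in $|t|\le L'$. There are $o(n)$ blocks in (b), so they contribute $o(1)$.

The variables in (c) are independent Gaussians of variance $\kappa^2$. For a site in a cell from (a), the mean has derivative $n^{-1/2}\{a(s_i;\theta_t)-a_{B,c}\}^Tv$ in $t$. The other sites form an expected fraction $O(1/j)+o(1)$, and their derivatives are at most $Cn^{-1/2}(|v|+|m|)$. By \eqref{coerce}, part (c) contributes at most
$$C\kappa^{-2}(\omega_j+1/j)(|v|^2+m^2)+o(1)\le C\kappa^2v^T\cI v+o(1).$$

The total information is thus at most $(1+C\kappa_j^2)v^T\cI v+o(1)$, with $C$ independent of $j$. Since $n^{1/2}\nu^T(\theta_t-\theta_0)_1=t$, Lemma \ref{known}(d) applies. Letting $n$, $L'$ and $j$ tend to infinity in that order gives, for every $T$,
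$$\mathcal R(T)\ge\limsup_{j\to\infty}\limsup_{n\to\infty}\nu^T(\cI_{n,j})_{11}^{-1}\nu.$$
With \eqref{upper}, this proves the theorem. Both arguments apply along any subsequence. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{balance}}

\smallskip\noindent\emph{Proof of (i).}
Let $v$ be bounded and supported on the first $p_1$ coordinates. Take $m=\E a^*(U_1)^Tv_1$ and $f_\cC=0$. Balance implies
$$\int_{R_0}\{a^*(u)^Tv_1-m\}\,G(\phi(u))\,du=0$$
for every bounded measurable $G$. Each $\pi_B(A)$ is a continuous function of $\phi(z_B/\eta_n)$, and class averages are Riemann sums of mesh $2^k/\eta_n$. Hence $\sum_A\bar\Psi_{\cC,A}\to0$ in $L^2$, uniformly in $\cC$.

The derivative of the objective in \eqref{info} at this point therefore tends to zero in every bounded direction. The objective is convex and its minimizer is bounded, so this point attains the minimum up to $o(1)$. Steps 4 and 5 can thus be run with $f_\cC=0$. The laws $P_t$ then differ only by a constant shift, and revealing the law of the centered errors does not affect the lower bound.

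\smallskip\noindent\emph{Proof of (ii).}
Let $\tilde a=a^*-\E a^*(U_1)$. There is an $\ell>0$ with
\begin{equation}\label{unbal}
\int_{R_0}\tilde a(u)\{1-\exp(-\ell^d\phi(u))\}\,du\ne0.
\end{equation}
Otherwise, expansion in powers of $\ell^d$ would give $\E[\tilde a(U_1)\phi(U_1)^q]=0$ for all integers $q\ge0$. Weierstrass's theorem would then imply balance.

From a unit Poisson process, keep the points with no other point within distance $3\ell$. Call the cubes of side $\ell$ centered at them \emph{grains}. Their intensity $\lambda_*$ satisfies $0<\lambda_*\ell^d<1$. Let $e(s)$, for each location, and $e_G$, for each grain, be independent with density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. This density has finite Fisher information $i_*$. For $0<\kappa<1$ and $b$ near zero, put
$$\varepsilon(s)=\begin{cases}10+b+e_G+\kappa e(s),&s\text{ in grain }G,\\ e(s),&s\text{ outside the grains}.\end{cases}$$
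These fields are stationary and bounded, and have a common finite range of dependence. We take $P$ to be the law at $b=0$.

Near the true parameter, the data show which sites lie in grains. They also show which sites share a grain, since distinct grains are at least $2\ell$ apart. The law of this grouping does not depend on the parameters. Given the grouping, the groups and the remaining sites are independent.

Let $i_q$ be the Fisher information for a common shift of a group of $q$ sites, with $i_q=0$ for $q=0$. For $q\ge1$, monotonicity of information gives $i_1\le i_q\le i_*$. Lower semicontinuity of Fisher information gives $i_1\to i_*$ as $\kappa\to0$.

Move $\theta_1$, the overall location and $b$ in the direction $(v_1,-m,b')$. For fixed $\kappa$, the variation of $a^*$ within a grain contributes $o(1)$ per site to the information. The number of sites in a grain near $\eta_nu$ is asymptotically Poisson with mean $\ell^d\phi(u)$; call this Poisson variable $N_u$. The information per site converges to
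\begin{equation}\label{two}
\int_{R_0}(a^{*T}v_1-m)^2w_0\,du+\int_{R_0}(a^{*T}v_1-m+b')^2w_1\,du,
\end{equation}
where $w_0=(1-\lambda_*\ell^d)i_*\phi$ and $w_1(u)=\lambda_*\E i_{N_u}$. The convergence is uniform on root-$n$ neighborhoods of the true parameter.

Minimizing \eqref{two} over $m$, with $b'=0$, gives $v_1^T\mathcal Jv_1$. Minimizing over both $m$ and $b'$ gives $v_1^T\mathcal J'v_1$, where $0\prec\mathcal J'\preceq\mathcal J$. The two matrices agree only if $a^*$ has the same weighted mean under $w_0$ and $w_1$, that is, only if $\int\tilde a\,w_1\,du=0$.

As $\kappa\to0$, $w_1$ converges uniformly to $\lambda_*i_*\{1-\exp(-\ell^d\phi)\}$. By \eqref{unbal}, we can fix $\kappa$ so that $\mathcal J'\ne\mathcal J$. Then $\nu^T\mathcal J'^{-1}\nu>\nu^T\mathcal J^{-1}\nu$ for some $\nu$.

Apply Lemma \ref{known}(d) along the direction that minimizes \eqref{two} subject to $\nu^Tv_1=1$. All laws on this path are stationary and converge to $P$ in $\Delta$. This gives $\mathcal R(T)\ge\nu^T\mathcal J'^{-1}\nu$ for every $T$. \hfill$\square$

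\end{document}
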